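# A Short Proof of the Regret Bound for Zeroth-order Mirror Descent in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Du, Balakrishnan and Singh showed that mirror descent with de-biased Lasso gradient estimates, applied to a convex function with sparse gradients, has regret of order $\sqrt{\log d}\,T^{-1/4}$ after $T$ noisy evaluations in dimension $d$. We give a short proof for the same algorithm and parameters. The original proof shows that the Lasso recovers each gradient accurately. We show that it is enough for the Lasso error to stay bounded, which takes a few lines to verify. The rest is the textbook mirror descent inequality and the Azuma–Hoeffding inequality. Exact sparsity is never used, so the theorem extends to functions whose gradients and Hessians are merely bounded in $\ell_1$ norm.

## 1 INTRODUCTION

We study the minimization of an unknown convex function $f:\mathbb R^d\to\mathbb R$ from $T\le d$ adaptive queries. A query at $x$ returns

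$$y=f(x)+\xi, \tag{1}$$

where $\xi$ is centered noise of scale $\sigma$. Suppose the gradients of $f$ are $s$-sparse, its gradients and Hessians have $\ell_1$ norm at most $H$, and some minimizer has $\ell_1$ norm at most $B$. The main theorem of Wang, Du, Balakrishnan and Singh [1, Theorem 2] states that, with probability $1-\mathcal O(d^{-1})$, their mirror descent algorithm has cumulative regret

$$R^{\mathsf C}(T)\lesssim\Big(1+\sigma+\frac{\sigma^2}{s}\Big)B\sqrt{\log d}\,\Big[\frac{(1+H)^2s}{T}\Big]^{1/4}+\widetilde{\mathcal O}(T^{-1/2}). \tag{2}$$

In each epoch the algorithm queries on the order of $n$ random points at $\ell_\infty$ distance $\delta=\sqrt{s\log d/n}$ from the current iterate. It fits a gradient by the Lasso, de-biases the fit, and takes a mirror step.

Our proof of (2) rests on one observation. De-biasing multiplies the $\ell_1$ error of the Lasso by a factor of order $\sqrt{\log d/n}\le\delta$, and the curvature of $f$ already contributes a bias of order $H\delta$. A Lasso error of order $H$, which may be as large as the gradient itself, is therefore harmless. No sparse recovery guarantee is needed. The other two parts of the proof also become more elementary:

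| Part | Proof in [1] | Proof here |
|---|---|---|
| Lasso | A cone condition on the support, an $\ell_\infty$ rate requiring $n\gtrsim s^2\log d$, then an $\ell_1$ rate | A deterministic boundedness lemma |
| Noise | Moment bounds for products of sub-Gaussian variables, Bernstein's inequality and its martingale version, besides Hoeffding's inequality | Azuma–Hoeffding alone |
| Descent | Lan's lemma for smooth objectives with inexact gradients [2] | The regret bound for linear losses, with $\lVert\nabla f\rVert_\infty^2\le 2H(f-f^*)$ |

The only result we quote without proof is the strong convexity of the squared $\ell_a$ norm, which [1] also quotes.

### 1.1 Related work

The algorithm, its parameters, and the splitting of the gradient error into noise and bias are due to [1], which contains the only earlier proof of (2) that we know of. Later work obtains logarithmic dependence on $d$ with other algorithms and oracles. The papers [3, 4] evaluate the same random function at two points, so that additive noise cancels; this is not possible in model (1). The paper [5] treats compressible gradients under bounded adversarial noise, down to an accuracy set by the noise level.

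Random sign perturbations go back to [6] and were combined with $\ell_a$ mirror descent in [7, Corollary 3]. Closest in spirit to our argument is [4], which shows that gradient sparsity is unnecessary for a thresholded finite-difference method in the two-point model.

Our tools are standard. Lemma 1 adapts the "slow rate" argument for the Lasso ([8, Chapter 6], [9, Theorem 2.15]) to a penalized intercept of arbitrary size. The identity (8) and its use with Hölder's inequality come from [10, 11, 12]. Lemma 2 is the classical mirror descent bound [13, 14]. Absorbing the squared gradient into the regret is the self-bounding technique of [15].

## 2 PROBLEM SETUP

### 2.1 Additional notation

The symbol $\lesssim$ hides only numerical constants, including the constant $c$ in Theorem 1. For a matrix $A$, put $\|A\|_1=\sum_{j,k}|A_{jk}|$ and $\|A\|_{\max}=\max_{j,k}|A_{jk}|$, so that $\|Au\|_\infty\le\|A\|_{\max}\|u\|_1$. Coordinates of $u\in\mathbb R^{d+1}$ are numbered $0,\dots,d$, and $u_{1:d}$ omits coordinate $0$. A random variable $X$ is *$v$-sub-Gaussian* if $\mathbb Ee^{\alpha X}\le e^{\alpha^2v^2/2}$ for all real $\alpha$.

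### 2.2 Assumptions and evaluation measures

Each noise variable is $\sigma$-sub-Gaussian conditionally on the past and on the current query point. For some $B,H>0$, the objective satisfies:

- **A1.** $f$ is convex and twice differentiable on $\mathbb R^d$.
- **A2.** $f$ attains its minimum $f^*$ over $\mathbb R^d$ at a point $x^*$ with $\|x^*\|_1\le B$.
- **A3.** $\|\nabla f(x)\|_1\le H$ for all $x$.
- **A4.** $\|\nabla^2f(x)\|_1\le H$ for all $x$.

These are the assumptions of [1, Theorem 2] with the condition $\|\nabla f(x)\|_0\le s$ removed. By A4 and Taylor's theorem,

$$|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le\tfrac H2\|h\|_\infty^2. \tag{3}$$

Taking $h=-H^{-1}\partial_jf(x)\,e_j$ for each $j$ and using $f(x+h)\ge f^*$ gives

$$\|\nabla f(x)\|_\infty^2\le2H\,(f(x)-f^*). \tag{4}$$

The *cumulative regret* $R^{\mathsf C}(T)$ is the average of $f-f^*$ over all $T$ query points.

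## 3 LASSO GRADIENT ESTIMATION

Fix a point $x$ and let $g=\nabla f(x)$. Draw $z_1,\dots,z_m$ independently and uniformly from $\{\pm1\}^d$, query the points $x+\delta z_i$, and divide the answers by $\delta$. Put $\bar z_i=(1,z_i)$ and $\theta=(f(x)/\delta,\,g)$. By (3), the rescaled answers are

$$\widetilde y_i=\langle\theta,\bar z_i\rangle+b_i+\xi_i/\delta,\qquad|b_i|\le H\delta/2. \tag{5}$$

The estimator of [1] is

$$\widehat\theta=(\widehat\mu,\widehat g)\in\operatorname*{arg\,min}_{\vartheta\in\mathbb R^{d+1}}\ \frac1m\sum_{i=1}^m\big(\widetilde y_i-\langle\vartheta,\bar z_i\rangle\big)^2+\lambda\|\vartheta\|_1. \tag{6}$$

Define

$$\widehat\Sigma=\frac1m\sum_i\bar z_i\bar z_i^\top,\qquad\zeta=\frac1{m\delta}\sum_i\xi_i\bar z_i,\qquad w=\zeta+\frac1m\sum_ib_i\bar z_i,$$

and note that $\|w-\zeta\|_\infty\le H\delta/2$. The next lemma is the only property of the Lasso that we use. All proofs are in the appendix.

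**Lemma 1.** *If $\|g\|_1\le H$, $\|w\|_\infty\le\lambda/4$ and $\|\widehat\Sigma-I\|_{\max}\le1/8$, then every solution of (6) satisfies*

$$\|\widehat\theta-\theta\|_1\le8H+6\lambda.$$

*Remark 1.* The lemma makes no claim of accuracy. Even the estimate $\widehat g=0$ is within $H$ of $g$.

## 4 MIRROR DESCENT

### 4.1 De-biased Lasso estimation

The de-biased gradient is

$$\widetilde g=\widehat g+\frac1m\sum_{i=1}^m\big(\widetilde y_i-\langle\widehat\theta,\bar z_i\rangle\big)z_i. \tag{7}$$

Substituting (5) gives, whatever the value of $\widehat\theta$,

$$\widetilde g-g=\big[\,w+(I-\widehat\Sigma)(\widehat\theta-\theta)\,\big]_{1:d}. \tag{8}$$

### 4.2 Bregman divergence and the update

For $d\ge3$ let $a=2\log d/(2\log d-1)\in(1,2]$, and set

$$\psi(x)=\frac{\|x\|_a^2}{2(a-1)},\qquad\Delta(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle.$$

It is classical [16] that $\Delta(x,y)\ge\frac12\|x-y\|_a^2$ for all $x,y\in\mathbb R^d$.

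> **Algorithm 1** ([1, Algorithm 3]).
>
> **Input:** $B,T,n,\eta,\delta,\lambda$.
>
> **Initialization:** $x_0=0$, $m=2n$, $T'=\lfloor T/m\rfloor$.
>
> **For** $t=0,\dots,T'-1$:
> 1. Make $m$ fresh queries around $x_t$, and compute $\widetilde g_t$ by (6) and (7).
> 2. Set $x_{t+1}=\arg\min_{\|x\|_1\le B}\{\eta\langle\widetilde g_t,x\rangle+\Delta(x,x_t)\}$.
>
> Spend the remaining $T-mT'$ queries anywhere in the ball $\|x\|_1\le B$.

**Lemma 2.** *For any vectors $\widetilde g_0,\dots,\widetilde g_{T'-1}$, the iterates of step 2 satisfy*

$$\sum_{t<T'}\langle\widetilde g_t,x_t-x^*\rangle\le\frac{B^2\log d}{\eta}+\frac{3\eta}2\sum_{t<T'}\|\widetilde g_t\|_\infty^2.$$

### 4.3 Rates of convergence

**Theorem 1.** *Assume A1–A4. Let $s\ge1$ be arbitrary, and suppose that*

$$C_0\big[\log^2d+s(1+H)^2(1+B^4H^4\log^2d)\big]\le T\le d,$$

*where $C_0=2^{18}$. Fix a constant $c\ge8$ and run Algorithm 1 with*

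$$n=\big\lfloor(1+H)\sqrt{sT}\big\rfloor,\quad\eta=B\sqrt{\frac{n\log d}T},\quad\delta=\sqrt{\frac{s\log d}n},\quad\lambda=c\Big(\frac\sigma\delta\sqrt{\frac{\log d}n}+H\delta\Big).$$

*Then, with probability at least $1-2/d$,*

$$R^{\mathsf C}(T)\lesssim\Big(1+\frac{\sigma^2}s\Big)B\sqrt{\log d}\,\Big[\frac{(1+H)^2s}T\Big]^{1/4}+\sqrt{\frac sT}\,\log d.$$

Taking $s$ to be the sparsity level gives [1, Theorem 2], with the $\widetilde{\mathcal O}(T^{-1/2})$ term made explicit. The hypothesis on $T$ is weaker than in [1], where the first term in the bracket is $s^3\log^2d$.

*Remark 2 (conventions).* The paper [1] specifies $\lambda$ and the lower bound on $T$ only up to constants. We take these constants sufficiently large, as its argument also requires. The divergence in step 2 is linearized at $x_t$, as in the lemma of [2] on which [1] relies.

The pseudo-code of [1] draws $2n$ samples per epoch but writes the de-biasing formula with $n$. Our proof covers either reading, because (8) needs no independence between $\widehat\theta$ and the data. If (6) and (7) each use a prescribed set of at least $n$ of the samples, apply Step 1 of the proof to those sets as well. Only the numerical constants change.

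*Remark 3 (the second term).* If $B\ge1$, the second term can be dropped. In that case (11) gives $H\delta\le\min\{2\eta,1\}$. Hence $\eta H^2\delta^2\le\eta$ in Step 3 of the proof, and by A3 each perturbation in Step 4 costs at most $H\delta\le2\eta$. The term cannot be dropped for all $B$, since the perturbations still incur regret as $B\to0$.

## 5 CONCLUDING REMARKS

The bound (2) needs only a bounded preliminary estimate of each gradient. This has two further consequences.

1. The first question at the end of [1] asks whether $\ell_1$ bounds on the gradient and Hessian can replace exact sparsity. Theorem 1 shows that they can, with no change to the algorithm. The number $s$ becomes a free tuning parameter. For example, $s=1+\sigma^2$ gives a leading term of order $B\sqrt{(1+\sigma)(1+H)\log d}\;T^{-1/4}$.

2. The Lasso can be omitted. If (6) is replaced by $\widehat g=0$ and $\widehat\mu=\frac1m\sum_i\widetilde y_i$, then (9) below is trivial, and (10) holds because the residuals have mean zero. So Theorem 1 also holds when $\widetilde g$ is simply the sample covariance of $z_i$ and $\widetilde y_i$.

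We have not treated the other two theorems of [1], on component selection and on the faster rate under a Lipschitz Hessian.

## APPENDIX: PROOFS

### Proof of Lemma 1

Put $u=\widehat\theta-\theta$. The squared loss in (6) at $\widehat\theta$, minus its value at $\theta$, equals $u^\top\widehat\Sigma u-2\langle w,u\rangle\ge-\frac\lambda2\|u\|_1$. By minimality of $\widehat\theta$ and then the triangle inequality,

$$\tfrac12\|u\|_1\ \ge\ \|\widehat\theta\|_1-\|\theta\|_1\ \ge\ -|u_0|+\|u_{1:d}\|_1-2\|g\|_1.$$

Since $\|u_{1:d}\|_1=\|u\|_1-|u_0|$, it follows that

$$\|u\|_1\le4H+4|u_0|. \tag{9}$$

The optimality condition for the intercept gives $|(\widehat\Sigma u-w)_0|\le\lambda/2$. Therefore

$$|u_0|\le|(\widehat\Sigma u)_0|+\tfrac18\|u\|_1\le\tfrac34\lambda+\tfrac18\|u\|_1. \tag{10}$$

Substituting (10) into (9) gives $\|u\|_1\le4H+3\lambda+\frac12\|u\|_1$. ∎

### Proof of Lemma 2

We recall the standard argument. First-order optimality of $x_{t+1}$, tested at the feasible point $x^*$, gives

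$$\begin{aligned}\eta\langle\widetilde g_t,x_{t+1}-x^*\rangle&\le\langle\nabla\psi(x_{t+1})-\nabla\psi(x_t),\,x^*-x_{t+1}\rangle\\&=\Delta(x^*,x_t)-\Delta(x^*,x_{t+1})-\Delta(x_{t+1},x_t).\end{aligned}$$

The exponent conjugate to $a$ is $q=2\log d$. By Hölder's inequality and strong convexity,

$$\eta\langle\widetilde g_t,x_t-x_{t+1}\rangle\le\tfrac{\eta^2}2\|\widetilde g_t\|_q^2+\Delta(x_{t+1},x_t).$$

Add the two inequalities and sum over $t$. The claim follows because $\Delta(x^*,0)=\psi(x^*)\le B^2\log d$ and $\|v\|_q^2\le d^{2/q}\|v\|_\infty^2\le3\|v\|_\infty^2$. ∎

### Proof of Theorem 1

A subscript $t$ marks the quantities of epoch $t$. Put $\nu=\sigma/\sqrt s$ and $\rho=2\sqrt{\log d/n}=2\delta/\sqrt s$, so that $\lambda=c(\nu+H\delta)$. Since $n\le(1+H)\sqrt{sT}\le2n$, the hypothesis on $T$ gives $n\ge256\log d$, $m\le T$ and $(\eta H)^4\le1/C_0$. Also $B\delta=\eta\sqrt{sT}/n$. Hence

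$$\rho\le\min\{\tfrac18,2\delta\},\qquad mT'\ge\tfrac T2,\qquad\eta H\le\tfrac1{12},\qquad B(1+H)\delta\le2\eta. \tag{11}$$

**Step 1: the good event.** Define

$$M=\frac1{T'}\sum_t\langle(\zeta_t)_{1:d},x^*-x_t\rangle=\frac1{mT'}\sum_{t,i}\frac{\xi_{ti}}\delta\langle z_{ti},x^*-x_t\rangle.$$

We apply the Azuma–Hoeffding inequality (Lemma 3 below) to three kinds of averages, ordering their terms by query time.

- Each off-diagonal entry of $\widehat\Sigma_t$ averages $m$ independent uniform signs, which are $1$-sub-Gaussian. The diagonal entries equal $1$.
- Each coordinate of $\zeta_t$ averages $m$ conditionally $(\sigma/\delta)$-sub-Gaussian terms.
- $M$ averages $mT'$ conditionally $(2B\sigma/\delta)$-sub-Gaussian terms, because $\langle z_{ti},x^*-x_t\rangle$ is determined before $\xi_{ti}$ is drawn and has absolute value at most $2B$.

There are $T'(d+1)(d+2)/2+1\le d^3$ such averages, since $T'\le d/2$. So with probability at least $1-2/d$, for all $t$,

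$$\|\widehat\Sigma_t-I\|_{\max}\le\rho,\qquad\|\zeta_t\|_\infty\le\frac{\sigma\rho}\delta=2\nu,\qquad|M|\le\frac{8B\sigma}\delta\sqrt{\frac{\log d}T}\le8\nu\eta. \tag{12}$$

The rest of the proof is deterministic and assumes (12).

**Step 2: the gradient error.** We have $\|w_t\|_\infty\le2\nu+H\delta/2\le\lambda/4$, so Lemma 1 applies in every epoch. By (8), $\widetilde g_t=g_t+(\zeta_t)_{1:d}+\gamma_t$, where

$$\|\gamma_t\|_\infty\le\tfrac12H\delta+\rho(8H+6\lambda)\lesssim H\delta+\rho\nu.$$

Together with (11) and (12), this gives

$$B\|\gamma_t\|_\infty\lesssim(1+\nu)\eta,\qquad\|\widetilde g_t-g_t\|_\infty\lesssim\nu+H\delta. \tag{13}$$

**Step 3: the iterates.** Let $\bar R=\frac1{T'}\sum_{t<T'}(f(x_t)-f^*)$. By convexity,

$$\bar R\le\frac1{T'}\sum_t\langle g_t,x_t-x^*\rangle\le\frac1{T'}\sum_t\langle\widetilde g_t,x_t-x^*\rangle+M+2B\max_t\|\gamma_t\|_\infty.$$

We bound the first term on the right by Lemma 2. Since $T'\ge T/(4n)$, we have $B^2\log d/(\eta T')\le4\eta$. By (4), $\|\widetilde g_t\|_\infty^2\le4H(f(x_t)-f^*)+2\|\widetilde g_t-g_t\|_\infty^2$. Thus

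$$\bar R\le4\eta+6\eta H\bar R+3\eta\max_t\|\widetilde g_t-g_t\|_\infty^2+M+2B\max_t\|\gamma_t\|_\infty.$$

As $6\eta H\le\frac12$, the second term can be moved to the left. Then (12) and (13) give

$$\bar R\lesssim(1+\nu+\nu^2)\eta+\eta H^2\delta^2\lesssim(1+\nu^2)\eta+H\delta^2.$$

**Step 4: the query points.** The coordinates of $\frac1m\sum_iz_{ti}$ are off-diagonal entries of $\widehat\Sigma_t$, so they are at most $\rho$ in absolute value. By (3) and A3,

$$\frac1m\sum_if(x_t+\delta z_{ti})\le f(x_t)+H\delta\rho+\tfrac12H\delta^2\le f(x_t)+\tfrac52H\delta^2.$$

Fewer than $2n$ queries remain after the last epoch. Each has regret at most $2HB^2$, by (3) at $x^*$, where the gradient vanishes. Together they add at most $4HB^2n/T\le4H\eta^2\le\eta$ to the average. Therefore

$$R^{\mathsf C}(T)\le\bar R+\tfrac52H\delta^2+\eta\lesssim\Big(1+\frac{\sigma^2}s\Big)\eta+H\delta^2.$$

Finally, the choice of $n$ gives $\eta\le B\sqrt{\log d}\,[(1+H)^2s/T]^{1/4}$ and $H\delta^2\le2\sqrt{s/T}\,\log d$. ∎

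### A tail inequality

**Lemma 3 (Azuma–Hoeffding).** *Let $X_1,\dots,X_N$ be adapted to a filtration $(\mathcal F_k)$, with each $X_k$ being $v$-sub-Gaussian conditionally on $\mathcal F_{k-1}$. Then, with probability at least $1-2d^{-4}$,*

$$\Big|\frac1N\sum_{k=1}^NX_k\Big|\le v\sqrt{\frac{8\log d}N}.$$

*Proof.* The case $v=0$ is trivial. Otherwise, successive conditioning gives $\mathbb E\exp(\alpha\sum_kX_k)\le\exp(N\alpha^2v^2/2)$. Markov's inequality with $\alpha=\pm v^{-1}\sqrt{8\log d/N}$ bounds each tail by $d^{-4}$. ∎
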